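# The Sharp Worst-Case Risk of $\ell_1$-Penalized Volatility Forecasts, and a Limit on Improving Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the $\ell_1$-penalized volatility forecast of Neto, Sardy and Tseng can be improved. We take Gaussian returns, the exponential link and unit persistence. The log-volatility lies in a fixed bounded interval and has total variation at most $V$ over $T$ days, with $V$ bounded away from zero and $V=o(T)$. For penalties $\lambda\to\infty$ with $\lambda^2+\lambda V=o(T)$, we prove that the worst-case cumulative Kullback–Leibler risk of the forecast is asymptotic to $\lambda V+\pi^2T/(12\lambda^2)$. The best deterministic penalty gives $1.7706\ldots\times T^{1/3}V^{2/3}$. We then prove that every forecasting method has asymptotic worst-case risk at least $0.89\,T^{1/3}V^{2/3}$, so none can halve this risk. For the in-sample smoother, when $V\to\infty$, we give explicit upper and lower bounds whose ratio tends to one as the volatility range grows.

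*Keywords*: $\ell_1$ penalty, total variation, volatility forecasting, minimax risk, exact constant, reflected random walk.

*JEL classification*: C14, C22, C53.

# 1 Introduction

Let the returns of an asset be $y_t=e^{h_t}\epsilon_t$, $t=1,\dots,T$, where the $\epsilon_t$ are independent standard Gaussian variables and the log-volatility $h_t$ may change abruptly. Neto, Sardy and Tseng (2009) estimate $\mathbf h=(h_1,\dots,h_T)$ by the posterior mode of a stochastic volatility model with Laplace innovations, and they forecast from the last fitted value. They derive their penalty for persistence $\phi=1$, and their estimates of $\phi$ on two stock indices are $1.0003$ and $1.0001$. In most of their back-tests the method beats GARCH. This raises two questions that a back-test cannot answer: how large can the forecast error be, and how much better could another method do?

Earlier theory, mostly for a mean observed in additive noise, gives orders of magnitude. Over signals of total variation at most $V$, the minimax cumulative squared error of smoothing has order $T^{1/3}V^{2/3}$ (Donoho and Johnstone 1998), and total variation penalization attains this rate (Mammen and van de Geer 1997). Sadhanala, Bassett, Sharpnack and McDonald (2022) study rates for exponential families. The closest work on forecasting is by Baby and Wang (2019). They reach the order $T^{1/3}V^{2/3}$ up to logarithmic factors with a wavelet restarting rule, prove a lower bound with an unspecified constant, and show that linear forecasts are polynomially worse. Baby, Zhao and Wang (2021) obtain a similar upper bound by aggregating local averages.

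Exact results for total variation penalization are of a different kind. Chatterjee (2024) gives a formula for each fitted value. Lifshits and Podchishchailov (2024) find the slope distribution of the Brownian taut string and its energy constant $\pi^2/24$, which correspond to a constant signal. Pointwise limit laws, including a logistic one, appear in the preprints arXiv:2612.47023 and arXiv:2612.50448. Such laws describe the error at one point of a given signal. A worst-case result must cover signals that depend on $T$ and move on all time scales at once.

We determine the worst-case risk of the $\ell_1$ forecast with $\phi=1$, including its constants, for bounded log-volatility and large penalties. Each day costs $\pi^2/(12\lambda^2)$, each unit of variation costs $\lambda$, and to first order no interaction between signal and noise can add to this sum. An information bound then shows that, asymptotically, no other method gains a factor of two over the tuned forecast. To our knowledge neither result was known, even for a Gaussian mean.

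Section 2.1 sets up the problem. Sections 2.2 and 2.3 state the two main results, and Section 2.4 treats smoothing. Section 3 applies the results to penalty selection, longer horizons and Gaussian means. Section 4 lists what remains open. The proofs are in the Appendix.

# 2 Worst-case risk

## 2.1 Estimator, loss and volatility class

Put $g_t(\theta)=\theta+\frac12y_t^2e^{-2\theta}$ and $\mathrm{TV}(\boldsymbol\theta)=\sum_t|\theta_{t+1}-\theta_t|$. With the exponential link and $\phi=1$, the estimate $(\hat h_{t|n})_{t\le n}$ based on $n$ returns is the solution of

$$\min_{\boldsymbol\theta\in\mathbb R^n}\ \sum_{t=1}^n g_t(\theta_t)+\lambda\,\mathrm{TV}(\boldsymbol\theta).\tag{1}$$

The forecast of $h_t$ is $f_t=\hat h_{t-1|t-1}$. We measure an error $x$ in log-volatility by

$$\ell(x)=x+\tfrac12(e^{-2x}-1)=\mathrm{KL}\big(N(0,e^{2h})\,\|\,N(0,e^{2(h+x)})\big).$$

This is half the expected excess QLIKE loss used to compare volatility forecasts (Patton 2011). The forecasting and smoothing risks are

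$$F_\lambda(\mathbf h)=\sum_{t=4}^T\mathbb E\,\ell(f_t-h_t),\qquad S_\lambda(\mathbf h)=\sum_{t=1}^T\mathbb E\,\ell(\hat h_{t|T}-h_t).$$

The first sum starts at $t=4$ because forecasts from one or two returns have infinite expected loss.

We take the worst case over

$$\mathcal H=\{\mathbf h\in[0,B]^T:\ \mathrm{TV}(\mathbf h)\le V\}.$$

By scale equivariance, only the length of $[0,B]$ matters, and the estimator does not use it. **Throughout, $B>0$ is fixed, $T\to\infty$, $\liminf V>0$ and $V=o(T)$.** The risk formulas concern deterministic penalties satisfying

$$\lambda\to\infty,\qquad \lambda^2+\lambda V=o(T).\tag{2}$$

## 2.2 Volatility forecasting

**Theorem 1.** *Under (2),*

$$\sup_{\mathbf h\in\mathcal H}F_\lambda(\mathbf h)\ \sim\ \lambda V+\frac{\pi^2}{12}\,\frac T{\lambda^2}.\tag{3}$$

*The penalty $\lambda_*=(\pi^2T/(6V))^{1/3}$ is asymptotically optimal among all deterministic penalties:*

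$$\inf_{\lambda>0}\sup_{\mathbf h\in\mathcal H}F_\lambda(\mathbf h)\ \sim\ \sup_{\mathbf h\in\mathcal H}F_{\lambda_*}(\mathbf h)\ \sim\ \frac32\Big(\frac{\pi^2}6\Big)^{1/3}T^{1/3}V^{2/3}.\tag{4}$$

The constant in (4) is $1.7706\ldots$ for every $B$. The upper bound in (3) also holds when volatility reacts to past returns, as it does under leverage or GARCH-type feedback.

**Proposition 2.** *Let $(\mathcal F_t)$ be a filtration. Suppose that $h_t\in[0,B]$ is $\mathcal F_{t-1}$-measurable, and that $\epsilon_t\sim N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Then, as $\lambda\to\infty$, uniformly in $T$ and in the process,*

$$F_\lambda(\mathbf h)\le(1+o(1))\Big(\lambda\,\mathbb E\,\mathrm{TV}(\mathbf h)+\frac{\pi^2}{12}\frac T{\lambda^2}\Big)+O(\sqrt\lambda).$$

The proof, in Appendix B, starts from the fact that the forecast exceeds a level $\theta$ exactly when a random walk reflected at $\pm\lambda$ is negative. We attach a potential to each level that pays for the time this walk spends on the wrong side of zero. The main step is to bound the change in the total potential when $h_t$ moves. Because the walks are ordered in $\theta$, contributions from the two halves of $[-\lambda,\lambda]$ can be paired so that each pair sums to at most one. This gives the coefficient $\lambda$ in place of $2\lambda$. Appendix C constructs paths that attain both terms of (3) at once.

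## 2.3 A lower bound for all forecasts

A general forecasting method is a sequence of predictive densities $p_t(\cdot\mid y_1,\dots,y_{t-1})$. They may depend on $T$, $V$ and $B$, and they need not be Gaussian. This includes the $\ell_1$ forecast with data-driven $\lambda$ and $\phi$, fitted GARCH models and Bayesian predictive densities. The minimax risk is

$$F^*=\inf_{(p_t)}\ \sup_{\mathbf h\in\mathcal H}\ \sum_{t=4}^T\mathbb E\,\mathrm{KL}\big(N(0,e^{2h_t})\,\|\,p_t\big).$$

**Theorem 3.** *We have $\liminf F^*/(T^{1/3}V^{2/3})\ge0.89$. Consequently,*

$$\limsup\ \frac{\sup_{\mathbf h\in\mathcal H}F_{\lambda_*}(\mathbf h)}{F^*}<1.99 .$$

Appendix D proves this with a prior whose increments have a discrete Laplace distribution.

## 2.4 Volatility smoothing

The smoother is affected by the asymmetry of the likelihood, through the function

$$\beta(x)=\frac{\ell(x)}{x\,\ell'(x)}=\frac12\Big(1+\coth x-\frac1x\Big).$$

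It increases from $0$ to $1$ on $\mathbb R$, with $\beta(0)=1/2$.

**Theorem 4.** *Assume (2) and $V\to\infty$, and write $\beta=\beta(B)$. Then*

$$(1-o(1))\Big(\beta\lambda V+\frac{\pi^2}{24}\frac T{\lambda^2}\Big)\le\sup_{\mathbf h\in\mathcal H}S_\lambda(\mathbf h)\le(1+o(1))\Big(\beta\lambda V+\frac{\beta^2}{2\beta-1}\,\frac{\pi^2}{24}\frac T{\lambda^2}\Big).$$

The factor $\beta^2/(2\beta-1)$ is $1+O(B^{-2})$ as $B\to\infty$. For the volatility range $[0.1,10]$ simulated by Neto et al. (2009), we have $B=\log100$ and the factor is below $1.016$. The lower bound comes from short calm periods that the smoother misses entirely (Appendix C). The upper bound is proved in Appendix E.

# 3 Applications

## 3.1 Selection of the penalty

The universal penalty of Neto et al. (2009) is asymptotic to $\log T$. If $V=o(T/\log^3T)$, then (3) gives it a worst-case forecast risk asymptotic to $\pi^2T/(12\log^2T)$. For fixed $V$, replacing it by $\lambda_*$ therefore gains a factor of order $T^{2/3}/\log^2T$. By Theorem 3, all further changes of method together gain less than a factor of two.

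This gap need not be visible at their sample size. For $T=4846$ the universal penalty is about $8.3$, which equals $\lambda_*$ for $V\approx14$.

The bound (4) can be reached without knowing $V$. Form the Bayesian mixture of the Gaussian forecasts with $\lambda=1,\dots,T$, starting from equal weights on day 4. Its cumulative logarithmic loss exceeds that of each component by at most $\log T$, which is negligible in (4).

## 3.2 Longer horizons

Suppose $f_t$ is used to forecast $h_{t+H}$, for $4\le t\le T-H$. The loss is Lipschitz on bounded sets and $\sum_t|h_{t+H}-h_t|\le HV$. By the truncation bound (10) below, the risk changes by $O(HV+H+1+Te^{-c\lambda})$. Hence (3) also holds for every horizon $H=o(\lambda)$.

## 3.3 Gaussian means

Let $y_t=h_t+\epsilon_t$, $g_t(\theta)=\frac12(y_t-\theta)^2$ and $\ell(x)=x^2/2$, so that (1) is the fused lasso. The proofs of Theorems 1 and 3 carry over with three substitutions:

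- in Appendices A and B, $X_x=\operatorname{sgn}(x)(x-\epsilon)$, $\mu_x=|x|$ and $\gamma_x=2|x|$;
- the Brownian limit in Lemma 6 becomes $as/2+W_s$, which has the same scale function;
- Appendix D uses block means, with $\sqrt L$ in place of $\sqrt{2L}$.

Under (2), the last fitted value of the fused lasso therefore satisfies

$$\sup_{\mathbf h\in\mathcal H}\sum_{t=4}^T\mathbb E(f_t-h_t)^2\ \sim\ 2\lambda V+\frac{\pi^2}{12}\frac T{\lambda^2}.$$

With $\lambda=(\pi^2T/(12V))^{1/3}$, it is again asymptotically within a factor $1.99$ of the minimax risk.

# 4 Conclusion

For Gaussian returns with bounded log-volatility, the tuned $\ell_1$ forecast with $\phi=1$ has an explicit asymptotic worst-case risk over the total variation class, and no method can halve it.

Three questions remain open. We locate the minimax constant only between $0.89$ and $1.771$, so we do not decide whether the $\ell_1$ forecast is exactly minimax. The two bounds of Theorem 4 do not coincide for fixed $B$; we conjecture that the lower one is sharp. Finally, for $\phi\ne1$ we have only the lower bound of Theorem 3.

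# APPENDIX

Constants $c,C>0$ may depend on $B$ and on a fixed $\delta\in(0,1/2]$. We put $J=[-\delta,B+\delta]$, and a tilde denotes projection onto $J$. We write $[u]=\max(-\lambda,\min(\lambda,u))$.

# A Reflected walks

## A.1 Level sets

The optimality conditions for (1) provide $w_0,\dots,w_n\in[-\lambda,\lambda]$ with $w_0=w_n=0$ and

$$w_t-w_{t-1}=g_t'(\hat h_{t|n}),\qquad w_t=\lambda\operatorname{sgn}(\hat h_{t+1|n}-\hat h_{t|n})\ \text{ if }\hat h_{t+1|n}\ne\hat h_{t|n}.\tag{5}$$

We also use the dynamic program of Johnson (2013) and Kolmogorov, Pock and Rolínek (2016). For each level $\theta$, set

$$m_0(\theta)=0,\qquad m_t(\theta)=[m_{t-1}(\theta)+g_t'(\theta)].$$

Define $\bar m_t$ by the same recursion run backward from $\bar m_{n+1}=0$. Both are nondecreasing in $\theta$.

If $G$ is convex, differentiable and has a minimizer, then $\min_a\{G(a)+\lambda|\theta-a|\}$ has derivative $[G'(\theta)]$. Eliminating all coordinates except $\theta_t$ from (1) therefore shows that $\hat h_{t|n}$ is the zero of the strictly increasing function

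$$m_{t-1}(\theta)+g_t'(\theta)+\bar m_{t+1}(\theta).\tag{6}$$

In particular, $m_t(\theta)$ has the sign of $\theta-f_{t+1}$. With $\mu_x=|\ell'(x)|=|1-e^{-2x}|$, it follows that for $a\in[0,B]$,

$$\ell(\tilde f_{t+1}-a)=\int_J\mu_{\theta-a}\,\mathbf 1\{\operatorname{sgn}(\theta-a)\,m_t(\theta)\le0\}\,d\theta.\tag{7}$$

For $x=\theta-h_t\ne0$, the oriented increment $\operatorname{sgn}(x)g_t'(\theta)$ has the law of

$$X_x=\operatorname{sgn}(x)(1-\epsilon^2e^{-2x}),\qquad \mathbb EX_x=\mu_x .$$

Define the increasing function $\Gamma$ by $e^{-2x}=\int_0^1e^{-2\Gamma(x)u}du$, and put $\gamma_x=|\Gamma(x)|$. This definition and the $\chi_1^2$ moment generating function give

$$\mathbb Ee^{-\gamma_xX_x}=1,\qquad\gamma_x\ge|x|,\qquad\gamma_x\sim\mu_x\sim2|x|\ \text{ as }x\to0.\tag{8}$$

By the maximal inequality for nonnegative martingales, a random walk from $0$ with steps $X_x$ ever falls to $-s$ or below with probability at most $e^{-\gamma_xs}$.

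Finally, suppose that $h=a$ on days $t+1,\dots,t+k$. Clipping is monotone and 1-Lipschitz. By induction, the distance between the walk and its noiseless version is at most the largest absolute sum of centered increments over a subinterval of these days. Hence, for fixed $\theta-a$ and uniformly in the starting value,

$$\max_{j\le k}\big|m_{t+j}(\theta)-[m_t(\theta)+j\ell'(\theta-a)]\big|=O_P(\sqrt k).\tag{9}$$

## A.2 Tails

**Lemma 5.** *If $a_0\le h_t\le a_1$ for all $t$, then for $s>0$ both $\mathbb P(\hat h_{t|n}>a_1+s)$ and $\mathbb P(\hat h_{t|n}<a_0-s)$ are at most $2e^{-\lambda s/2}+e^{-n\ell(s)}$.*

*Proof.* Suppose $\hat h_{t|n}>\theta=a_1+s$, and let $I\ni t$ be the maximal interval on which the fit exceeds $\theta$. By (5), $\sum_{r\in I}g_r'(\theta)\le-\lambda$ unless $I$ is the whole sample, in which case the sum is at most $0$. Moreover $g_r'(\theta)\ge1-\epsilon_r^2e^{-2s}$, which has the law of $X_s$.

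In the first case, split $I$ at $t$. One of two random walks with steps $X_s$ then falls to $-\lambda/2$, which has probability at most $2e^{-\lambda s/2}$. In the second case $\sum_r\epsilon_r^2\ge ne^{2s}$. By Chernoff's bound this has probability at most $e^{-n\ell(-s)}\le e^{-n\ell(s)}$.

The lower tail follows in the same way, using $X_{-s}$ and $\mathbb P(\chi_n^2\le ne^{-2s})\le e^{-n\ell(s)}$. ∎

For $a\in[0,B]$ and $\theta$ at distance $s$ from $[0,B]$, we have $|\ell'(\theta-a)|\le e^{2(B+s)}$. Also $\ell(s)\ge s-1/2$. Integrating Lemma 5 over $s\ge\delta$ gives, for $\lambda\ge6$ and $n\ge3$,

$$\mathbb E\sup_{a\in[0,B]}\big\{\ell(\hat h_{t|n}-a)-\ell(\tilde h_{t|n}-a)\big\}\le C(e^{-c\lambda}+e^{-cn}).\tag{10}$$

## A.3 Constant stretches

The next lemma is the volatility counterpart of the limit laws cited in Section 1. We claim no novelty for the two limiting distributions.

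**Lemma 6.** *Let $\lambda\to\infty$ and $k/\lambda^2\to\infty$.*

*(i) If $h$ is constant on $[t-k,t]$, then $2\lambda(\hat h_{t|t}-h_t)\Rightarrow A_1$, where $\mathbb EA_1^2=\pi^2/3$.*

*(ii) If $h$ is constant on $[t-k,t+k]\subset[1,n]$, then $2\lambda(\hat h_{t|n}-h_t)\Rightarrow A_2$, where $\mathbb EA_2^2=\pi^2/6$. The same limit holds conditionally on $\epsilon_t$.*

*Both limits are uniform in $t$, $n$ and the rest of the path.*

*Proof.* Take $\theta=h_t+a/(2\lambda)$ with $a\ne0$. For $u\in[-\lambda,\lambda)$, we have $m_t(\theta)\le u$ if and only if $m_{t-1}(\theta)\le u-g_t'(\theta)$. Iterate this backward until the threshold leaves $[-\lambda,\lambda)$, as in the duality of Siegmund (1976). The event holds if the threshold exits upward and fails if it exits downward.

By Donsker's theorem, the backward sums of $g_r'(\theta)$, scaled by $\lambda$ in space and $\lambda^2$ in time, converge to $as+\sqrt2W_s$. So the exit occurs within $k$ steps with probability tending to one. The limit process has scale function $u\mapsto e^{-au}$, which gives

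$$\mathbb P(m_t(\theta)\le\lambda z)\to\frac{e^{a(z+1)}-1}{e^{2a}-1},\qquad|z|<1.$$

Taking $z=0$ yields $\mathbb P(A_1>a)=1/(1+e^a)$. This is the logistic law, with second moment $\pi^2/3$.

In (6), the two walks are independent of each other and of $\epsilon_t$, and $g_t'(\theta)/\lambda\to0$. Hence

$$\mathbb P(A_2>a)=\frac{a^2}{4\sinh^2a}\int_{-2}^0(2+u)e^{au}du=-\frac d{da}\,\frac a{e^{2a}-1}.$$

This law is symmetric, and integration by parts gives $\mathbb EA_2^2=4\int_0^\infty a(e^{2a}-1)^{-1}da=\pi^2/6$. ∎

# B Proof of Proposition 2

Put $d=\sqrt\lambda$. Throughout this appendix, $0<|x|\le B+1$.

## B.1 A one-step identity

We use an exponential version of the zero-bias identity of Goldstein and Reinert (1997). Write $X,\mu,\gamma$ for $X_x,\mu_x,\gamma_x$. If $u'$ is bounded and Lipschitz and $q=u'+u''/\gamma$, variation of constants gives

$$u(m+X)-u(m)=u'(m)\frac{1-e^{-\gamma X}}\gamma+\int_0^X\big(1-e^{-\gamma(X-z)}\big)q(m+z)\,dz.$$

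The first term has mean zero by (8). Thus

$$\mathbb Eu(m+X)-u(m)=\mu\,\mathbb Eq(m+Z),\tag{11}$$

where $Z$ has density

$$z\mapsto\mu^{-1}\,\mathbb E\big(|1-e^{-\gamma(X-z)}|\,\mathbf 1\{z\text{ lies between }0\text{ and }X\}\big).$$

The choice $u(m)=m$ shows that this density has mass one. Furthermore,

$$\mathbb EZ^2\le(\gamma/\mu)\,\mathbb E\{X^4(1+e^{-\gamma X})\}\le C.$$

The bound is uniform in $x$, because $\gamma/\mu$ is bounded and the coefficient of $\epsilon^2$ in $-\gamma X$ is $(1-e^{-2\Gamma(x)})/2\le1/2-c$. Therefore $\eta:=\sup_x\mathbb P(|Z|\ge d)\le C/\lambda$.

## B.2 The potential of one level

For $\gamma>0$, define

$$p(\gamma)=\frac{e^{\gamma(\lambda+2d)}-1}{e^{\gamma(2\lambda+d)}-1},\qquad
v(z;\gamma)=\begin{cases}(1-p(\gamma))\big(1-e^{-\gamma(z+\lambda+d)}\big),&-\lambda-d\le z\le d,\\ p(\gamma)\big(e^{\gamma(\lambda-z)}-1\big),&d\le z\le\lambda,\\0,&\text{otherwise,}\end{cases}$$

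and set $v(\cdot\,;0)=0$. The value of $p(\gamma)$ makes $v$ continuous. Since $p(\gamma)\le e^{-\gamma(\lambda-d)}$, for all $\gamma\ge0$ we have

$$0\le v(z;\gamma)\le\begin{cases}1-e^{-\gamma(z+\lambda+d)},&-\lambda\le z\le d,\\ e^{-\gamma(z-d)},&d\le z\le\lambda.\end{cases}\tag{12}$$

Let $u_x(m)=\int_m^\infty v(z;\gamma_x)\,dz$. Then, almost everywhere,

$$u_x'+u_x''/\gamma_x=-\mathbf 1_{(-\lambda-d,\,d)}+p(\gamma_x)\,\mathbf 1_{(-\lambda-d,\,\lambda)}.$$

The function $u_x$ is nonincreasing and vanishes on $[\lambda,\infty)$, so $u_x([m])\le u_x(m)$. Hence (11) gives, for $|m|\le\lambda$,

$$\mathbb Eu_x([m+X_x])-u_x(m)\le-(1-\eta)\mu_x\mathbf 1\{m\le0\}+\mu_xp(\gamma_x).\tag{13}$$

To integrate the last term, substitute $x=a/(2\lambda)$. By (8), $\lambda\mu_x\to|a|$ and $p(\gamma_x)\to1/(1+e^{|a|})$, and their product is at most $C|a|e^{-|a|/4}$. Dominated convergence gives

$$r:=\int_{|x|\le B+1}\mu_xp(\gamma_x)\,dx\ \sim\ \frac1{\lambda^2}\int_0^\infty\frac{a\,da}{1+e^a}=\frac{\pi^2}{12\lambda^2}.\tag{14}$$

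## B.3 Moving the volatility

For a nondecreasing function $m:J\to[-\lambda,\lambda]$ and $a\in[0,B]$, define the total potential

$$\Phi(m,a)=\int_Ju_{\theta-a}\big(\operatorname{sgn}(\theta-a)\,m(\theta)\big)\,d\theta\ \ge0.$$

**Lemma 7.** *$|\Phi(m,a)-\Phi(m,a')|\le(\lambda+2d)\,|a-a'|$.*

*Proof.* Let $\vartheta(z)=\min J+\mathrm{Leb}\{\theta\in J:m(\theta)<z\}$ be the generalized inverse of $m$. Fubini's theorem gives

$$\Phi(m,a)=\int_{-\lambda}^\lambda\int_0^{\vartheta(z)-a}\operatorname{sgn}(x)\,v(\operatorname{sgn}(x)z;\gamma_x)\,dx\,dz.$$

So $\Phi$ is absolutely continuous in $a$, with derivative $D_--D_+$ almost everywhere, where

$$D_\pm=\int_{-\lambda}^\lambda v(z;\gamma^\pm(z))\,dz,\qquad\gamma^\pm(z)=\max\{0,\ \pm\Gamma(\vartheta(\pm z)-a)\}.$$

Both $\gamma^+$ and $\gamma^-$ are nondecreasing in $z$. Fix a sign and put $\gamma_*=\gamma^\pm(d)$. The first bound in (12) increases with $\gamma$, and it applies where $\gamma^\pm(z)\le\gamma_*$. The second decreases with $\gamma$, and it applies where $\gamma^\pm(z)\ge\gamma_*$. Therefore

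$$0\le D_\pm\le\int_0^{\lambda+2d}(1-e^{-\gamma_*s})\,ds+\int_0^{\lambda-d}e^{-\gamma_*s}\,ds\le\lambda+2d.\qquad∎$$

## B.4 Summation

Given $\mathcal F_{t-1}$, apply (13) at each level $\theta\in J$ with $x=\theta-h_t$, and integrate over $\theta$. By (7),

$$\mathbb E\{\Phi(m_t,h_t)\mid\mathcal F_{t-1}\}\le\Phi(m_{t-1},h_t)-(1-\eta)\,\ell(\tilde f_t-h_t)+r,$$

where the loss term is omitted for $t=1$. Summing over $t$ and using Lemma 7 gives

$$(1-\eta)\sum_{t=2}^T\mathbb E\,\ell(\tilde f_t-h_t)\le\mathbb E\,\Phi(0,h_1)+(\lambda+2d)\,\mathbb E\,\mathrm{TV}(\mathbf h)+Tr.$$

By (12) and (8), $u_x(0)\le\min(\lambda,d+1/|x|)$, so $\Phi(0,h_1)=O(\sqrt\lambda)$. By (10), removing the tildes for $t\ge4$ costs $O(1+Te^{-c\lambda})$. Together with (14), this proves Proposition 2. ∎

# C Least favorable paths

## C.1 Proof of (3)

Proposition 2 gives the upper bound. For the lower bound, fix $\Delta\in(0,B]$ and put $k=\lfloor V/\Delta\rfloor$. Choose an integer $G$ with $G/\lambda\to\infty$ and $(k+1)G=o(T)$. Let $h$ switch between $0$ and $\Delta$ after each of the first $k$ stretches of $G$ days, and stay constant afterward.

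Consider a jump to the value $a\in\{0,\Delta\}$ and a level $\theta\in(0,\Delta)$. Apply (9) over a sufficiently large fixed multiple of $\lambda$ days on each side of the jump. At the jump, $\operatorname{sgn}(\theta-a)m_t(\theta)=-\lambda+o_P(\lambda)$. It then stays negative for $(1+o_P(1))\lambda/\mu_{\theta-a}$ days.

By (7) and Fatou's lemma, the $G$ days after each jump have expected loss at least $(1-o(1))\lambda\Delta$, uniformly over the jumps. Together the jumps contribute at least

$$(1-o(1))\,\lambda(V-\Delta).\tag{15}$$

This step did not use $\lambda^2=o(T)$.

Since $\lambda^2=o(T)$, Lemma 6(i) applies to $T-o(T)$ further days. Because $\ell(x)\sim x^2$ at zero, Fatou's lemma shows that each of them contributes at least $(1-o(1))\pi^2/(12\lambda^2)$. Letting $\Delta\downarrow0$ proves (3). ∎

## C.2 Proof of (4)

The penalty $\lambda_*$ satisfies (2) and minimizes the right side of (3), with value $R=\frac32\lambda_*V=o(T)$. It remains to show that no other sequence of penalties does better. Passing to subsequences leaves four cases.

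1. If $\lambda$ is bounded, take $\mathbf h=\mathbf 0$. By (5), $g_t'(f_{t+1})\ge-\lambda$. Hence $f_{t+1}>1$ whenever $g_t'(1)<-\lambda$, an event whose probability is bounded away from zero. The risk is at least of order $T$.
2. If $\lambda\to\infty$ and $\lambda=O(\lambda_*)$, then (3) applies.
3. If $\lambda/\lambda_*\to\infty$ and $\lambda=o(T)$, apply (15) with $V$ replaced by $V'=\min(V,1+\sqrt{RT}/\lambda)$. Here $\lambda V'=o(T)$ and $\lambda V'/R\to\infty$.
4. If $\liminf\lambda/T>0$, take one jump from $0$ to $B$ at time $\lfloor T/2\rfloor$. By (9), with probability tending to one, $m_t(B/2)$ stays positive after the jump for a number of days proportional to $T$. The risk is again at least of order $T$. ∎

## C.3 The lower bound in Theorem 4

Let $h=B$ except on $\lfloor V/(2B)\rfloor$ dips to $0$, each of length $L=\lfloor2\lambda/\ell'(B)\rfloor$. Place $G$ days at level $B$ before and after each dip, with $G/\lambda\to\infty$, and fit all the dips into the first $o(T)$ days.

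Fix $\theta\in(0,B)$. By (9), the forward and backward walks both enter a dip at $-\lambda+o_P(\lambda)$. Throughout the dip, (6) is therefore at most

$$-2\lambda+L\,\ell'(\theta)+o_P(\lambda).$$

Since $\ell'(\theta)<\ell'(B)$, this is negative with probability tending to one, and the fit then exceeds $\theta$ on the whole dip. Letting $\theta\uparrow B$, each dip costs at least $(1-o(1))L\,\ell(B)$. As $V\to\infty$, the dips together cost at least $(1-o(1))\beta(B)\lambda V$. By Lemma 6(ii) and Fatou's lemma, the final constant stretch adds at least $(1-o(1))\pi^2T/(24\lambda^2)$. ∎

# D Proof of Theorem 3

## D.1 Reduction to a scalar Gaussian channel

For any prior on $\mathcal H$ with $h_1=h_2=h_3=B/2$, the average risk of a forecasting method is at least the mutual information $I(\mathbf h;\mathbf y)$. This is the standard redundancy bound (Cover and Thomas 2006, Chapter 13).

Let $\xi$ be a nonzero symmetric random variable with finite support, and put $a=\mathbb E|\xi|$. Choose $N$ so that independent copies satisfy $\mathbb E|\xi_1+\dots+\xi_N|\le\delta Na$. Set

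$$L=\Big\lceil\big((1+2\delta)aT/(\sqrt2\,V)\big)^{2/3}\Big\rceil,$$

and let $n$ be the largest multiple of $N$ with $nL\le T-3$. Then $L\to\infty$ and $n\sim T/L\to\infty$.

After day 3, form $n$ blocks of $L$ days and arrange them in groups of $N$ blocks. On the $j$th block of a group, let

$$h_t=B/2+(\xi_1+\dots+\xi_j)/\sqrt{2L},$$

using new independent variables for each group. On all other days let $h_t=B/2$.

For large $T$ the path lies in $[0,B]$. Its variation is at most the sum over groups of $(\sum_j|\xi_j|+|\sum_j\xi_j|)/\sqrt{2L}$. This sum has mean at most $V(1+\delta)/(1+2\delta)$. By the law of large numbers, the event $E=\{\mathbf h\in\mathcal H\}$ has probability tending to one. Conditioning on $E$ loses only $o(n)$ information, because

$$I(\mathbf h;\mathbf y)\le\log2+I(\mathbf h;\mathbf y\mid E)+\mathbb P(E^c)\,n\log|\operatorname{supp}\xi|.$$

Given the earlier increments, the mean of $y_t^2$ over block $j$ reveals $\xi_j+\zeta_L$, where

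$$\zeta_L=\sqrt{L/2}\,\log(\chi_L^2/L)\ \Rightarrow\ \zeta\sim N(0,1).$$

The chain rule gives $I(\mathbf h;\mathbf y)\ge n\,I(\xi;\xi+\zeta_L)$. Mutual information is lower semicontinuous under weak convergence (Posner 1975). Letting $T\to\infty$ and then $\delta\downarrow0$ yields

$$\liminf\frac{F^*}{T^{1/3}V^{2/3}}\ \ge\ 2^{1/3}\,\frac{I(\xi;\xi+\zeta)}{(\mathbb E|\xi|)^{2/3}}.\tag{16}$$

By truncation and the same semicontinuity, (16) extends to symmetric integrable lattice variables.

## D.2 An explicit input

Take $\xi=3K$, where $\mathbb P(K=k)=\rho_k=\tanh(0.6)\,e^{-1.2|k|}$ for $k\in\mathbb Z$. Then

$$\mathbb E|K|=1/\sinh1.2,\qquad(\mathbb E|\xi|)^{2/3}<1.581,\qquad H(K)=\log\coth0.6+\frac{1.2}{\sinh1.2}>1.4166.$$

Let $\varphi$ be the standard Gaussian density and put $\varphi_k(y)=\rho_k\varphi(y-3k)$. The inequality $\log(1+\sum_j a_j)\le\sum_j\log(1+a_j)$ for $a_j\ge0$ gives

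$$H(K\mid\xi+\zeta)\le\sum_{i<j}\int\Psi(\varphi_i,\varphi_j)\,dy,\qquad\Psi(a,b)=a\log(1+b/a)+b\log(1+a/b).$$

*Nonadjacent pairs.* We have $\Psi(a,b)\le2\sqrt{ab}$ and $\sum_i\sqrt{\rho_i\rho_{i+j}}\le1$. These pairs therefore contribute at most $2\sum_{j\ge2}e^{-9j^2/8}<0.0224$.

*Adjacent pairs.* Write $l=|\log(a/b)|$. The inequality $(1+z)\log(1+z)\le z+z^2/2$ for $z\ge0$ gives

$$\Psi(a,b)\le\min(a,b)\,(l+1+e^{-l}/2).$$

After a translation or reflection, an adjacent pair equals its larger mass times $(\varphi(y),e^{-1.2}\varphi(y-3))$. For this pair $l=3|y-1.9|$. The larger masses sum to $1+\tanh0.6$. Splitting the integral at $y=1.9$ bounds the contribution of all adjacent pairs by

$$(1+\tanh0.6)\big(M(1.9)+e^{-1.2}M(1.1)\big),\qquad M(s)=3\varphi(s)-(3s-1)\,\mathbb P(\zeta>s)+\frac{\varphi(s)}{2(s+3)}.$$

The last term of $M$ uses $\varphi(s+u)\le\varphi(s)e^{-su}$. The required values are as follows.

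| $s$ | $\varphi(s)$ | $\mathbb P(\zeta>s)$ | $M(s)$ |
|---|---|---|---|
| $1.1$ | $0.217852$ | $0.135666$ | $<0.3681$ |
| $1.9$ | $0.065616$ | $0.028717$ | $<0.0686$ |

The adjacent pairs thus contribute less than $0.2760$. Hence

$$I(\xi;\xi+\zeta)>1.4166-0.2760-0.0224>1.118.$$

The right side of (16) exceeds $2^{1/3}\times1.118/1.581>0.89$. The second claim of the theorem follows from (4) and $1.771/0.89<1.99$. ∎

# E The upper bound in Theorem 4

## E.1 Comparison with a fit to pure noise

Extend $(\epsilon_t)$ to all integers. Put $K=\lceil T\lambda^3\rceil$ and $N=3K+T$, and let $U$ be uniform on $\{K,\dots,2K-1\}$, independently of the noise. Let $(x_t^0)$ solve (1) for the data $\epsilon_t$, $1-U\le t\le N-U$, with penalty $\lambda_0=(1-\delta)\lambda$. For $1\le t\le T$, put

$$z_t^0=\epsilon_t^2e^{-2x_t^0},\qquad q_t=\ell'(x_t^0).$$

Averaging (5) over $U$ telescopes, so $|\mathbb Ez_t^0-1|\le2\lambda/K$.

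Since $N\ge\lambda^2$, Lemma 5 gives $\mathbb P(\lambda|x_t^0|>s)\le Ce^{-cs}$. Together with $|q_t|\le2|x_t^0|e^{2|x_t^0|}$, this bounds $\mathbb E(\lambda q_t)^8$ for large $\lambda$. Lemma 6(ii) then yields, uniformly in $t$,

$$\tfrac14\,\mathbb E\epsilon_t^2q_t^2\sim\frac{\pi^2}{24\lambda_0^2},\qquad\mathbb E\epsilon_t^2|q_t|^3=O(\lambda^{-3}).\tag{17}$$

For the actual fit, write $\tilde h_t=\tilde h_{t|T}$, $x_t=\tilde h_t-h_t$ and $z_t=y_t^2e^{-2\hat h_{t|T}}$. Summation by parts in (5), over $1\le t\le T$, gives

$$\sum(z_t-1)\tilde h_t=\lambda\mathrm{TV}(\tilde{\mathbf h}),\qquad\sum(z_t-1)h_t\le\lambda V,\qquad\sum(z_t^0-1)\tilde h_t\le\lambda_0\mathrm{TV}(\tilde{\mathbf h})+C\lambda.$$

The equality holds because projection onto $J$ is monotone. Projection also preserves the sign of the error and does not increase its size, so

$$(z_t^0-z_t)x_t\ge\epsilon_t^2x_t(\ell'(x_t)-q_t).$$

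Combining these facts and taking expectations, we obtain

$$\mathbb E\sum_t\epsilon_t^2x_t(\ell'(x_t)-q_t)+\delta\lambda\,\mathbb E\,\mathrm{TV}(\tilde{\mathbf h})\le\lambda V+C\lambda.\tag{18}$$

Let $b=\beta(B+2\delta)$ and $\kappa(x)=bx\ell'(x)-\ell(x)=(b-\beta(x))x\ell'(x)$. On $|x|\le B+\delta$ we have $\kappa(x)\ge cx^2$ and $\kappa(x)=(2b-1)x^2+O(|x|^3)$. The first bound shows that $bqx-\kappa(x)$ can be positive only if $|x|\le|q|/c$. The second then gives, for all real $q$,

$$\ell(x)\le bx(\ell'(x)-q)+\frac{b^2}{2b-1}\,\frac{q^2}4+C|q|^3.$$

By (17) and (18),

$$\mathbb E\sum_t\epsilon_t^2\ell(x_t)+b\delta\lambda\,\mathbb E\,\mathrm{TV}(\tilde{\mathbf h})\le b\lambda V+\frac{b^2}{2b-1}\,\frac{(\pi^2+o(1))T}{24\lambda_0^2}+C\lambda.\tag{19}$$

## E.2 Removing the weights

Let $Q_0=0$ and $Q_t=\max(0,\,Q_{t-1}+1-\delta-\epsilon_t^2)$, and put $\bar Q_t=\min(Q_t,\sqrt\lambda)$. The maximal inequality after (8), applied with $e^{2x}=1-\delta$, gives $\mathbb P(Q_t>\sqrt\lambda)\le e^{-c\sqrt\lambda}$. Considering the cases $Q_t\le\sqrt\lambda$ and $Q_t>\sqrt\lambda$ separately shows that

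$$1-\delta-\epsilon_t^2\le\bar Q_t-\bar Q_{t-1}+\mathbf 1\{Q_t>\sqrt\lambda\}.$$

Multiply by $\ell(x_t)$ and sum by parts. Since $\ell$ is bounded and Lipschitz on $[-B-1,B+1]$,

$$(1-\delta)\,\mathbb E\sum_t\ell(x_t)\le\mathbb E\sum_t\epsilon_t^2\ell(x_t)+C\sqrt\lambda\,\big(\mathbb E\,\mathrm{TV}(\tilde{\mathbf h})+V+1\big)+CTe^{-c\sqrt\lambda}.$$

For large $\lambda$, the term in $\mathrm{TV}(\tilde{\mathbf h})$ is absorbed by the one on the left of (19). By (10), replacing $\tilde h_t$ by $\hat h_{t|T}$ costs $o(T/\lambda^2)$. Finally, $C\lambda=o(\lambda V)$ because $V\to\infty$. Letting $T\to\infty$ and then $\delta\downarrow0$ completes the proof. ∎

# References

arXiv:2612.47023, "Limit distribution theory for univariate total variation denoising," preprint.

arXiv:2612.50448, "A universal logistic limit and confidence intervals from total variation denoising," preprint.

Baby, D., and Wang, Y.-X. (2019), "Online forecasting of total-variation-bounded sequences," arXiv:1906.03364.

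Baby, D., Zhao, X., and Wang, Y.-X. (2021), "An optimal reduction of TV-denoising to adaptive online learning," arXiv:2101.09438.

Chatterjee, S. (2024), "Minmax trend filtering: Generalizations of total variation denoising via a pointwise formula," arXiv:2410.03041.

Cover, T. M., and Thomas, J. A. (2006) *Elements of Information Theory*, 2nd ed., Wiley.

Donoho, D. L., and Johnstone, I. M. (1998), "Minimax estimation via wavelet shrinkage," *Annals of Statistics*, 26, 879–921.

Goldstein, L., and Reinert, G. (1997), "Stein's method and the zero bias transformation with application to simple random sampling," *Annals of Applied Probability*, 7, 935–952.

Johnson, N. A. (2013), "A dynamic programming algorithm for the fused lasso and $L_0$-segmentation," *Journal of Computational and Graphical Statistics*, 22, 246–260.

Kolmogorov, V., Pock, T., and Rolínek, M. (2016), "Total variation on a tree," *SIAM Journal on Imaging Sciences*, 9, 605–636.

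Lifshits, M., and Podchishchailov, A. (2024), "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690.

Mammen, E., and van de Geer, S. (1997), "Locally adaptive regression splines," *Annals of Statistics*, 25, 387–413.

Neto, D., Sardy, S., and Tseng, P. (2009), "$\ell_1$-penalized likelihood smoothing of volatility processes allowing for abrupt changes," working paper.

Patton, A. J. (2011), "Volatility forecast comparison using imperfect volatility proxies," *Journal of Econometrics*, 160, 246–256.

Posner, E. C. (1975), "Random coding strategies for minimum entropy," *IEEE Transactions on Information Theory*, 21, 388–391.

Sadhanala, V., Bassett, R., Sharpnack, J., and McDonald, D. J. (2022), "Exponential family trend filtering on lattices," arXiv:2209.09175.

Siegmund, D. (1976), "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Annals of Probability*, 4, 914–924.
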